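\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Card}{Card}

\title{A short proof of the oracle inequality for neighborhood selection
of a Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of a neighborhood for a stationary Gaussian field on a
torus by penalized conditional least squares. Verzelen proved that the resulting
estimator satisfies a nonasymptotic oracle inequality. His proof requires a
concentration inequality for suprema of Gaussian chaos and a count of lattice
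points in discs. We prove the same theorem in about a page, with explicit
constants. The ingredients are the Laplace transform of a $\chi^2$ variable, the
convexity of the criterion, and one change of variables. The main lemma also
leads to a self-contained proof of Verzelen's minimal penalty result. Finally,
since the argument uses neither the shape of the neighborhoods nor periodicity,
it extends the oracle inequality to arbitrary neighborhoods and to non-toroidal
lattices.

\medskip\noindent
\textbf{Key-words:} Gaussian Markov random field, model selection, oracle
inequality, minimal penalty, convexity.
\end{abstract}

\section{Introduction}

We consider a centered stationary Gaussian field $X$ on a $p\times p$ lattice
$\Lambda$, of which $n\geq 1$ independent copies are observed. Up to a scale
factor, the law of $X$ is determined by the coefficients $\theta$ of the
regression of one node on all the others. These coefficients can be estimated by
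regressing each node on a neighborhood $m$ only, following the pseudolikelihood
method of Besag~\cite{besag}. A small neighborhood creates bias and a large one
creates variance, so that $m$ has to be chosen from the data.

Verzelen~\cite{Vtheory,Vdata} makes this choice by penalization. The central
guarantee for his procedure is an oracle inequality, Theorem~3.1
of~\cite{Vdata}: if the penalty is large enough, the selected estimator attains
the best compromise between bias and penalty, up to a constant factor. The proof
is given in~\cite{Vtheory} and in the appendix~\cite{Vappendix}, and we know of
no other. It first diagonalizes the criterion and embeds each model in a larger
space on which the criterion is linear. It then establishes a concentration
inequality for suprema of Gaussian chaos (Proposition~8.1 in~\cite{Vtheory}), by
applying moment inequalities of Boucheron \emph{et al.}~\cite{bblm} to Rademacher
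chaos and passing to the limit. The three parameters of this inequality are
estimated next (Lemma~8.3). Finally, the dimension of the larger space is bounded
by counting lattice points in discs, separately for isotropic and anisotropic
models and with a computation of the small cases (Lemma~8.4). The same lemmas are
invoked in~\cite{Vdata} to show that too small a penalty leads to overfitting.

We give a proof in which none of these steps is needed. The idea is to compare
the random point $g$ of a model at which the criterion is most misleading with
the midpoints $(g+v)/2$, where $v$ runs over the model. By convexity, the
criterion at $g$ is controlled by its values at $v$ and at $(g+v)/2$. In
dimension $d$, the midpoints fill a fraction $2^{-d}$ of the model, wherever $g$
lies. Integrating over $v$ therefore eliminates $g$ at the cost of a factor
$2^d$. Only deterministic points remain, and at such a point the criterion is a
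weighted sum of $\chi^2$ variables. We obtain in this way:
\begin{itemize}
\item the oracle inequality of~\cite{Vdata} under its original assumptions, in
the anisotropic and isotropic cases at once, together with an exponential
deviation bound;
\item the minimal penalty result of~\cite{Vdata}, with no appeal
to~\cite{Vtheory};
\item an oracle inequality for a field on $\mathbb{Z}^2$ observed in a window, a
setting in which nonasymptotic risk bounds were left open in
\cite[Sect.~5]{Vdata}.
\end{itemize}

Several of the ideas involved come from other fields. Shrinking a convex set
towards an optimum and comparing volumes is the device used by Blum and
Kalai~\cite{blum} for universal portfolios, and by Hazan \emph{et
al.}~\cite{hazan} in online optimization. Integrating against a weight that
decays exponentially with the risk, so as to avoid logarithmic factors, is the
PAC-Bayesian localization of Catoni~\cite{catoni}, applied to least squares by
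Audibert and Catoni~\cite{audibert}. The closest statement to our main lemma that
we know is due to Puchkin and Zhivotovskiy~\cite{puchkin}. They bound an
exponential moment of a shifted empirical process over a convex set, for
independent data and bounded losses, by peeling, chaining and Talagrand's
inequality. The summation over models is the standard one of Barron \emph{et
al.}~\cite{bbm}. None of the results of these papers is used below.

Section~\ref{sec:setting} recalls the procedure. The oracle inequality is stated
in Section~\ref{sec:oracle} and the minimal penalty result in
Section~\ref{sec:minimal}. Section~\ref{sec:plane} deals with non-toroidal
lattices, and Section~\ref{sec:discussion} with the limits of the method. All the
proofs are collected in Section~\ref{sec:proofs}.

We use the following notation. For a matrix $B$, we write $B^*$ for its
transpose, $\|B\|$ for its operator norm and $\|B\|_F$ for its Frobenius norm.
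The extreme eigenvalues of a symmetric matrix are $\varphi_{\min}(B)$ and
$\varphi_{\max}(B)$. The Euclidean and supremum norms of a vector are $|z|$ and
$|z|_\infty$.

\section{Neighborhood selection on a torus}\label{sec:setting}

The definitions of this section are those of~\cite{Vdata}, in lighter notation.

\subsection{The field}

Let $\Lambda=(\mathbb{Z}/p\mathbb{Z})^2$, $N:=p^2$ and $T:=nN$. Let $\Theta$ be
the space of real arrays $t=(t[x])_{x\in\Lambda}$ such that $t[0]=0$ and
$t[-x]=t[x]$. Each $t\in\Theta$ defines two symmetric $N\times N$ matrices,
\[
C(t)[x,y]:=t[y-x]\qquad\text{and}\qquad A(t):=I-C(t)\ .
\]
The set $\Theta^+$ consists of the $t\in\Theta$ for which $A(t)$ is positive
definite. We observe independent vectors $\mathbf{X}_1,\ldots,\mathbf{X}_n$ with
law $\mathcal{N}(0,\Sigma)$, where
\[
\Sigma=\sigma^2A(\theta)^{-1},\qquad \theta\in\Theta^+,\quad\sigma>0\ .
\]
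An array is \emph{isotropic} if it is invariant under the eight symmetries of the
square. The isotropic case is obtained by restricting $\Theta$ to such arrays in
all the definitions. Our statements and proofs apply to both cases, so we use a
single notation.

\subsection{The procedure}

The toroidal norm of a node $(i,j)$, with $0\leq i,j<p$, is the square root of
$[i\wedge(p-i)]^2+[j\wedge(p-j)]^2$. A model of the collection $\M_1$ is the set
of all nonzero nodes of norm at most $r$, for some $r\geq0$. These models are
nested, and the smallest is empty. Let $\Theta_m$ be the space of the
$t\in\Theta$ supported in $m$. Its dimension $d_m$ is the number of orbits of $m$
under $x\mapsto -x$, or under the eight symmetries in the isotropic case. Hence
distinct models of $\M_1$ have distinct dimensions, and
$d_m\leq\Card(m)\leq 8d_m$.

Fix $\rho>2$. Let $\Theta^+_{m,\rho}$ be the set of the $t\in\Theta_m$ such that
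the eigenvalues of $A(t)$ lie in $(0,\rho)$. Its closure $S_m$ is compact and
convex. The conditional least-squares criterion is
\begin{equation}\label{eq:gamma}
\gamma(t):=\frac1T\sum_{i=1}^n|A(t)\mathbf{X}_i|^2\ .
\end{equation}
Given $\M\subset\M_1$ and a penalty $\pen:\M\to\mathbb{R}^+$, we set
\begin{equation}\label{eq:procedure}
\widehat\theta_{m,\rho}\in\arg\min_{t\in S_m}\gamma(t),\qquad
\widehat m\in\arg\min_{m\in\M}\big[\gamma(\widehat\theta_{m,\rho})+\pen(m)\big],
\qquad \widetilde\theta_\rho:=\widehat\theta_{\widehat m,\rho}\ ,
\end{equation}
where ties are broken in any measurable way. The prediction loss is
\[
l(s,t):=\frac1N\big\|[A(s)-A(t)]\Sigma^{1/2}\big\|_F^2\ .
\]
We abbreviate $\ell(t):=l(t,\theta)$, and $\theta_{m,\rho}$ denotes a minimizer
of $\ell$ over $S_m$.

\subsection{Three elementary properties}

The proof of the oracle inequality uses only the following facts about $A$ and
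$\ell$.
\begin{enumerate}
\item[(P1)] The map $t\mapsto A(t)$ is affine, so that $\gamma$ is convex.
Moreover, $\|A(t)\|\leq\rho$ on each $S_m$.
\item[(P2)] $\E[\gamma(t)]=\sigma^2+\ell(t)$.
\item[(P3)] $\|[A(s)-A(t)]\Sigma^{1/2}\|_F^2\leq2N[\ell(s)+\ell(t)]$ and
$\ell(2s-t)\leq8\ell(s)+2\ell(t)$.
\end{enumerate}
Property (P1) holds by definition, and (P3) holds because $l(s,t)$ is the square
of a Euclidean seminorm of $s-t$. For (P2), write $A(t)=A(\theta)+C(\theta-t)$.
Since $A(\theta)\Sigma=\sigma^2I$ and the matrices $C(\cdot)$ have trace zero,
\[
N\,\E[\gamma(t)]=\tr[A(t)\Sigma A(t)]
=\sigma^2\tr A(\theta)+2\sigma^2\tr C(\theta-t)+N\ell(t)=N\sigma^2+N\ell(t)\ .
\]

\section{The oracle inequality}\label{sec:oracle}

The natural unit for the penalty is
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\rho^2\varphi_{\max}(\Sigma)}{T}\ .
\end{equation}

\begin{thrm}\label{thm:main}
Let $\rho>2$, $K\geq444$ and $\M\subset\M_1$. Let $\theta\in\Theta^+$, and assume
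that
\begin{equation}\label{eq:pen}
\pen(m)\geq K\rho^2\varphi_{\max}(\Sigma)\frac{d_m+1}{np^2}
\qquad\text{for all }m\in\M\ .
\end{equation}
Then, in the anisotropic case as well as in the isotropic case,
\begin{equation}\label{eq:oracle}
\E\big[l(\widetilde\theta_\rho,\theta)\big]\leq
\inf_{m\in\M}\big[30\,l(\theta_{m,\rho},\theta)+20\pen(m)\big]\ .
\end{equation}
Furthermore, for any $y>0$, the probability that
$l(\widetilde\theta_\rho,\theta)$ exceeds the right-hand side of
\eqref{eq:oracle} by more than $6400\kappa y$ is at most $e^{-y}$.
\end{thrm}

This gives Theorem~3.1 of~\cite{Vdata} with $K_0=444$ and $L(K)=30$. As in that
statement, $n$ and $p$ are arbitrary, and $\theta$ is not required to belong to a
model or to satisfy $\|A(\theta)\|\leq\rho$. The proof shows a little more.

\begin{itemize}
\item The collection $\M_1$ and Condition~\eqref{eq:pen} only serve to ensure
that
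\begin{equation}\label{eq:kraft}
\sum_{m\in\M}2^{d_m}\exp\Big[-\frac{\pen(m)}{320\kappa}\Big]\leq1\ .
\end{equation}
The conclusions hold for any family of symmetric neighborhoods that satisfies
\eqref{eq:kraft}. For instance, one may select among \emph{all} of them with
$\pen(m)=320\kappa[(d_m+1)\log4+\log\binom{D}{d_m}]$, where $D=\dim\Theta$.

\item The matrix $\Sigma$ is never inverted. The degenerate case of a constant
field, mentioned in~\cite{Vdata}, is therefore covered. Indeed, (P2) then holds
with $\sigma=0$ and any $\theta\in\Theta$ whose entries sum to one.
\end{itemize}

\section{Minimal penalty}\label{sec:minimal}

In~\cite{Vdata}, the penalty is calibrated by the slope heuristics of Birg\'e and
Massart~\cite{birge}. The theoretical support for this method consists of the
oracle inequality and of a converse, which says that a penalty with too small a
slope selects a large model. Our main lemma simplifies the proof of this converse
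as well.

\begin{prte}\label{prop:minimal}
Let $\rho>2$ and $p\geq10^6$. Let $m'$ be the largest model of $\M_1$ such that
$d_{m'}\leq\sqrt{np^2}$, and let $\M\subset\M_1$ contain $m'$. For
$\theta\in\Theta^+_{m',\rho}$, set
\[
a:=\varphi_{\min}(A(\theta)),\qquad
\delta:=a\wedge\big[\rho-\varphi_{\max}(A(\theta))\big],\qquad
L:=10^{-7}\,\frac{a\delta}{\rho^2}\ .
\]
Assume that every $m\in\M$ included in $m'$ satisfies
\begin{equation}\label{eq:smallpen}
\pen(m')-\pen(m)\leq\frac{\sigma^2\delta}{160}\cdot\frac{d_{m'}-d_m}{np^2}\ .
\end{equation}
Then
$\Prob\big\{d_{\widehat m}>L\,[\sqrt{np^2}\wedge p^2]\big\}\geq1/2$.
\end{prte}

This gives Proposition~4.1 of~\cite{Vdata} with $K_1=1/160$ and $p_0=10^6$. There,
the right-hand side of \eqref{eq:smallpen} carries an extra factor $1-\eta$, and
the value of $L$ found in the proof is proportional to $\eta$. With our choice of
$K_1$, no such margin is needed.

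\section{Extension to non-toroidal lattices}\label{sec:plane}

Let now $X$ be a centered stationary Gaussian field on $\mathbb{Z}^2$. We observe
$n$ independent copies of its restriction to a finite rectangle $\Lambda$, and
$\Sigma$ is the covariance matrix of this restriction. Let $\M$ be a finite
family of discs of $\mathbb{Z}^2$ centered at the origin, with the origin
removed. The spaces $\Theta_m$ are defined as before, and $\Theta$ is the largest
of them. As in \cite[Sect.~5]{Vdata}, we only regress the nodes of
\[
\Lambda_\M:=\{x\in\Lambda:\ x+m\subset\Lambda\text{ for all }m\in\M\}\ ,
\]
which is assumed to be nonempty. Put $N:=\Card(\Lambda_\M)$ and $T:=nN$. Let
$A(t)$ be the matrix with entries $\mathbf{1}_{x=y}-t[y-x]$, for
$x\in\Lambda_\M$ and $y\in\Lambda$, and let
\[
S_m:=\Big\{t\in\Theta_m:\ 0\leq1-\sum_xt[x]\cos\langle x,\omega\rangle\leq\rho
\ \text{ for all }\omega\in[0,2\pi)^2\Big\}\ .
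\]
Equations \eqref{eq:gamma}, \eqref{eq:procedure} and \eqref{eq:kappa} then define
$\gamma$, $\widetilde\theta_\rho$ and $\kappa$. The loss is the excess kriging
error
\[
\ell(t):=\E\Big[\Big(\sum_xt[x]X[x]-X^\circ\Big)^2\Big],\qquad\text{where }
X^\circ:=\E\big(X[0]\,\big|\,X[x],\,x\neq0\big)\ .
\]

\begin{prte}\label{prop:plane}
If $\pen(m)\geq444\,\kappa\,(d_m+1)$ for all $m\in\M$, then
\[
\E\big[\ell(\widetilde\theta_\rho)\big]\leq
\inf_{m\in\M}\Big[30\min_{t\in S_m}\ell(t)+20\pen(m)\Big]\ .
\]
\end{prte}

Edge effects thus only enter through the number $N$ of regressed nodes. When the
covariances of $X$ are absolutely summable, $\varphi_{\max}(\Sigma)$ is bounded
independently of the window.

\section{Discussion}\label{sec:discussion}

The oracle inequality follows from the convexity of the criterion and from a
bound on its fluctuations at a single point. The geometry of a model only matters
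through its dimension. This explains why isotropy, the shape of the neighborhoods
and the boundary conditions need no separate treatment.

The numerical constants were chosen to keep the computations short. They are not
meant for calibration, and we do not claim that they improve on those of the
proof in~\cite{Vtheory}. As in~\cite{Vtheory,Vdata}, the results concern a finite
$\rho$ and a deterministic penalty. They do not give a risk bound for the
data-driven algorithms of~\cite{Vdata}, nor do they close the gap between
Conditions \eqref{eq:pen} and \eqref{eq:smallpen}.

\section{Proofs}\label{sec:proofs}

We call a point $t\in\Theta$ \emph{admissible} if $\|A(t)\|\leq\rho$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{lemma}\label{lem:sup}
Let $s$ be admissible, and let $S$ be a nonempty compact convex set of admissible
points, of dimension at most $d$. Then
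\[
W:=\max_{t\in S}\Big[\gamma(s)-\gamma(t)+\frac{\ell(t)}{20}\Big]-\frac32\,\ell(s)
\qquad\text{satisfies}\qquad
\E\exp\Big(\frac{W}{320\kappa}\Big)\leq2^d\ .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The dimensions $d_m$ are distinct and $K\geq320\log4$. The sum in
\eqref{eq:kraft} is thus at most $\sum_{d\geq0}2^d4^{-d-1}\leq1$. Fix $m\in\M$
and take $s=\theta_{m,\rho}$. For $k\in\M$, let $W_k$ be the variable of
Lemma~\ref{lem:sup} for the set $S_k$, and put $R:=\max_{k\in\M}[W_k-\pen(k)]$.
Bounding the maximum of the exponentials by their sum, we deduce from the lemma
and from \eqref{eq:kraft} that $\E\exp[R/(320\kappa)]\leq1$. By Jensen's and
Markov's inequalities, $\E[R]\leq0$ and $\Prob(R>320\kappa y)\leq e^{-y}$.

By \eqref{eq:procedure}, we have
$\gamma(s)-\gamma(\widetilde\theta_\rho)\geq\pen(\widehat m)-\pen(m)$. Taking
$t=\widetilde\theta_\rho$ in the definition of $W_{\widehat m}$ gives
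\[
\frac{\ell(\widetilde\theta_\rho)}{20}
\leq\frac32\,\ell(s)+\pen(m)+W_{\widehat m}-\pen(\widehat m)
\leq\frac32\,\ell(s)+\pen(m)+R\ .
\]
Both assertions follow upon multiplying by $20$ and choosing the best $m$.
\end{proof}

The only probabilistic input of Lemma~\ref{lem:sup} is the following bound at a
fixed pair of points. It comes from the usual computation for weighted $\chi^2$
variables, as in Laurent and Massart~\cite{laurent}.

\begin{lemma}\label{lem:laplace}
If $s$ and $t$ are admissible and $|\tau|\leq1/(4\kappa)$, then
\[
\log\E\,e^{\tau[\gamma(s)-\gamma(t)]}\leq
\tau\,[\ell(s)-\ell(t)]+16\kappa\tau^2\,[\ell(s)+\ell(t)]\ .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sup}]
Put $F(t):=\gamma(s)-\gamma(t)$, $\lambda:=1/(160\kappa)$, and
\[
U(t):=2F(t)+0.4\,\ell(t)-2.4\,\ell(s),\qquad
V(t):=-F(t)-2.3\,\ell(t)+0.9\,\ell(s)\ .
\]
Since $16\kappa\lambda=0.1$, Lemma~\ref{lem:laplace} with $\tau=2\lambda$ and
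with $\tau=-\lambda$ gives, for each fixed $t\in S$,
\begin{equation}\label{eq:UV}
\E\,e^{\lambda U(t)}\leq e^{-1.2\lambda\ell(t)}\qquad\text{and}\qquad
\E\,e^{\lambda V(t)}\leq e^{-1.2\lambda\ell(t)}\ .
\end{equation}
Fix the observations, and let $g\in S$ attain the maximum in $W$. For any
$v\in S$, the midpoint $w=(g+v)/2$ belongs to $S$. We have $F(g)\leq2F(w)-F(v)$
because $F$ is concave, and $\ell(g)\leq8\ell(w)+2\ell(v)$ by (P3). Therefore
\[
W\leq2F(w)-F(v)+0.4\,\ell(w)+0.1\,\ell(v)-1.5\,\ell(s)=U(w)+V(v)+2.4\,\ell(v)\ .
\]
By convexity of the exponential,
\[
e^{\lambda W/2}\,e^{-1.2\lambda\ell(v)}\leq
\tfrac12\,e^{\lambda U(w)}+\tfrac12\,e^{\lambda V(v)}\ .
\]
We integrate over $v\in S$ with respect to Lebesgue measure on the affine hull of
$S$ (the unit mass if $S$ is a point). The map $v\mapsto w$ is a homothety of
ratio $1/2$ that sends $S$ into $S$, so that
\[
e^{\lambda W/2}\int_Se^{-1.2\lambda\ell(v)}\,dv\leq
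\frac{2^d}{2}\int_Se^{\lambda U(w)}\,dw+\frac12\int_Se^{\lambda V(v)}\,dv\ .
\]
The point $g$ has disappeared. The integral on the left is deterministic,
positive and finite. By \eqref{eq:UV} and Fubini's theorem, it bounds the
expectation of each integral on the right. Hence
$\E\,e^{\lambda W/2}\leq(2^d+1)/2\leq2^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
Let $B_s:=A(s)\Sigma^{1/2}$, $B_t:=A(t)\Sigma^{1/2}$ and
$M:=B_s^*B_s-B_t^*B_t$. The matrix $M$ is the difference of two nonnegative
matrices of norm at most $\kappa T$, so $\|M\|\leq\kappa T$. It is also the
symmetric part of $(B_s+B_t)^*(B_s-B_t)$, so (P3) yields
\[
\|M\|_F^2\leq4\kappa T\,\|B_s-B_t\|_F^2\leq8\kappa TN\,[\ell(s)+\ell(t)]\ .
\]
If $\mu_j$ are the eigenvalues of $M$, then $\gamma(s)-\gamma(t)$ has the law of
$T^{-1}\sum_{i=1}^n\sum_j\mu_jY_{ij}^2$, with independent standard Gaussian
variables $Y_{ij}$. For $|\alpha|\leq1/4$,
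\[
\log\E\,e^{\alpha Y_{ij}^2}=-\tfrac12\log(1-2\alpha)\leq\alpha+2\alpha^2\ .
\]
We apply this with $\alpha=\tau\mu_j/T$ and sum over $i$ and $j$. The linear
terms add up to $\tau\,\E[\gamma(s)-\gamma(t)]$, which is
$\tau[\ell(s)-\ell(t)]$ by (P2). The quadratic terms add up to
$2n\tau^2\|M\|_F^2/T^2\leq16\kappa\tau^2[\ell(s)+\ell(t)]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:minimal}}

We follow the plan of~\cite{Vdata}: the model $m'$ decreases the criterion by
more than a small model can. Write $d:=d_{m'}$, and define the rescaled gains
\[
G(t):=\frac{T}{\sigma^2}\,[\gamma(\theta)-\gamma(t)]\qquad\text{and}\qquad
G_m:=\max_{t\in S_m}G(t)\ .
\]
We first check that
\begin{equation}\label{eq:dlarge}
d\geq\frac{\sqrt T\wedge N}{40}\geq25000\ .
\end{equation}
If $m'$ contains all the nonzero nodes, then $d\geq(N-1)/8$. Otherwise, let $m''$
be the next model of $\M_1$. Each node of $m''$ has a nearest neighbor of
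strictly smaller norm, and this neighbor lies in $m'\cup\{0\}$. Hence
$\sqrt T<d_{m''}\leq\Card(m'')\leq4(8d+1)$. In both cases, \eqref{eq:dlarge}
follows from $\sqrt T\wedge N\geq p\geq10^6$.

\begin{lemma}\label{lem:large}
With probability at least $3/4$, $G_{m'}\geq\delta d/80$.
\end{lemma}

\begin{lemma}\label{lem:empty}
With probability at least $3/4$, $G(0)<\delta d/160$.
\end{lemma}

The second lemma only serves to exclude the empty model. It has no counterpart
in~\cite{Vdata}, where the proof ends with a bound on $d_{\widehat m}\vee1$.

\begin{proof}[Proof of Proposition \ref{prop:minimal}]
Let $\bar m$ be the largest model of $\M_1$ with
$d_{\bar m}\leq L[\sqrt T\wedge N]$. By \eqref{eq:dlarge}, $d_{\bar m}\leq40Ld$.
The eigenvalues of $A(\theta)$ have mean one, so $\delta\leq a\leq1$ and
$\bar m\subset m'$. We claim that $G_{\bar m}<\delta d/160$ with probability at
least $3/4$.

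If $\bar m$ is empty, this is Lemma~\ref{lem:empty}. Otherwise, we apply
Lemma~\ref{lem:sup} with $s=\theta$ and $S=S_{\bar m}$. Since $\ell(\theta)=0$
and $\kappa=\rho^2\sigma^2/(aT)$, it gives
$\E\exp[aG_{\bar m}/(320\rho^2)]\leq2^{d_{\bar m}}$. By Markov's inequality, with
probability at least $3/4$,
\[
G_{\bar m}\leq320\log(2)\,\frac{\rho^2}{a}\,(d_{\bar m}+2)
\leq666\,\frac{\rho^2}{a}\cdot40Ld<\frac{\delta d}{160}\ .
\]
This proves the claim. Combining it with Lemma~\ref{lem:large}, we obtain an
event of probability at least $1/2$ on which every $m\in\M$ included in $\bar m$
satisfies
\[
\gamma(\widehat\theta_{m,\rho})-\gamma(\widehat\theta_{m',\rho})
\geq\frac{\sigma^2}{T}\,(G_{m'}-G_{\bar m})>\frac{\sigma^2\delta d}{160\,T}
\geq\pen(m')-\pen(m)\ .
\]
On this event, none of these models is selected.
\end{proof}

The two lemmas are proved in spectral coordinates. The matrices $C(t)$,
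$t\in\Theta$, are symmetric, and they commute because they are convolutions. They
therefore share an orthonormal eigenbasis $(e_j)_{1\leq j\leq N}$. Let
$c(t)\in\mathbb{R}^N$ be the vector of eigenvalues of $C(t)$ in this basis. The
map $c$ is linear, with $\sum_jc_j(t)=0$, $|c(t)|^2=N\sum_xt[x]^2$ and
$|c(t)|_\infty\leq\sum_x|t[x]|$. The Cauchy--Schwarz inequality and the bound
$d^2\leq nN$ give
\begin{equation}\label{eq:supnorm}
|c(t)|_\infty^2\leq\frac{8d}{N}\,|c(t)|^2\leq\frac{8n}{d}\,|c(t)|^2
\qquad\text{for }t\in\Theta_{m'}\ .
\end{equation}
Let $f_j:=1-c_j(\theta)$, which lies in $[\delta,\rho-\delta]$, and
$\xi_j:=f_j(n\sigma^2)^{-1}\sum_i\langle\mathbf{X}_i,e_j\rangle^2$. The $\xi_j$
are independent with law $\chi^2_n/n$, so their first four cumulants are $1$,
$2/n$, $8/n^2$ and $48/n^3$. Expanding \eqref{eq:gamma} in the basis $(e_j)$, we
find
\begin{equation}\label{eq:G}
G(\theta+u)=n\sum_j\Big[2c_j(u)-\frac{c_j(u)^2}{f_j}\Big]\xi_j
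\qquad\text{for }u\in\Theta\ .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:large}]
As in~\cite{Vdata}, we take one gradient step from $\theta$. Let $P$ be the
orthogonal projector onto $c(\Theta_{m'})$. It has rank $d$, it vanishes on
constant vectors, and $\sum_jP_{jj}^2\leq d$. Set
\[
z:=P\xi=P(\xi-\E\xi),\qquad Q:=n|z|^2=n\sum_jz_j\xi_j,\qquad
Q':=n\sum_jz_j^2\xi_j\ .
\]
By independence of the $\xi_j$,
\[
\E[Q]=2d,\qquad \var(Q)=8d+\frac{48}{n}\sum_jP_{jj}^2\leq56d,\qquad
\E[Q']=2d+\frac8n\sum_jP_{jj}^2\leq10d\ .
\]
By Chebyshev's and Markov's inequalities, we have $d\leq Q\leq3d$ and
$Q'\leq80d$ with probability at least $1-56/d-1/8\geq3/4$. On this event,
\eqref{eq:supnorm} gives $|z|_\infty^2\leq24$. The element $u\in\Theta_{m'}$
defined by $c(u)=\delta z/80$ thus satisfies $|c(u)|_\infty<\delta$, so that
$\theta+u\in S_{m'}$. By \eqref{eq:G} and since $f_j\geq\delta$,
\[
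G_{m'}\geq G(\theta+u)\geq\frac{\delta Q}{40}-\frac{\delta Q'}{6400}
\geq\frac{\delta d}{80}\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:empty}]
Let $\beta:=|c(\theta)|_\infty$ and $\nu:=\sqrt n\,|c(\theta)|$. By
\eqref{eq:supnorm} and \eqref{eq:dlarge}, $\beta\leq\nu/36$. Since
$f_j\leq1+\beta$, Equation~\eqref{eq:G} with $u=-\theta$ gives
\[
-G(0)\geq n\sum_j\Big[2c_j(\theta)+\frac{c_j(\theta)^2}{1+\beta}\Big]\xi_j\ .
\]
The right-hand side has mean $\nu^2/(1+\beta)$. Each bracket is at most
$3|c_j(\theta)|$ in absolute value, so the variance is at most $18\nu^2$. By
Chebyshev's inequality, with probability at least $3/4$,
\[
G(0)\leq9\nu-\frac{\nu^2}{1+\beta}\ .
\]
If this bound is nonpositive, we are done. Otherwise
$\nu<9(1+\beta)\leq9+\nu/4$, whence $\nu<12$ and $\beta<1/3$. As $\rho>2$, this
forces $\delta\geq1-\beta>2/3$. Using \eqref{eq:dlarge} again, we conclude that
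$G(0)\leq9\nu-3\nu^2/4\leq27<\delta d/160$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plane}}

\begin{proof}
The sets $S_m$ are compact and convex, and the dimensions $d_m$ are distinct. The
argument of Section~\ref{sec:mainproof} does not require $A(t)$ to be square, so
it suffices to check (P1)--(P3).

The matrix $A(t)$ is affine in $t$. It is a submatrix of the convolution operator
on square-summable sequences over $\mathbb{Z}^2$ whose symbol is
$1-\sum_xt[x]\cos\langle x,\omega\rangle$. Plancherel's identity then gives (P1).

By stationarity and the definition of $\Lambda_\M$, each of the $N$ coordinates
of $A(t)\mathbf{X}_i$ has the law of $X[0]-\sum_xt[x]X[x]$. The variable
$X[0]-X^\circ$ is orthogonal to $X^\circ$ and to all the $X[x]$ with $x\neq0$.
This gives (P2) with $\sigma^2:=\E[(X[0]-X^\circ)^2]$.

Similarly,
\[
\big\|[A(s)-A(t)]\Sigma^{1/2}\big\|_F^2
=N\,\E\Big[\Big(\sum_x(s[x]-t[x])X[x]\Big)^2\Big]\ ,
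\]
and both parts of (P3) follow from the triangle inequality in $L^2$.
\end{proof}

\end{document}
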